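\documentclass[a4paper,12pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\title{Exact Exponents for the Stability and Accuracy of Regression on Halton Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\NN}{{\mathbb{N}}}
\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\cQ}{{\mathcal{Q}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\iso}{{\mathrm{iso}}}

\begin{document}
\maketitle

\begin{abstract}
The known stability guarantees for least squares regression on low-discrepancy sequences require the number $N$ of points to be at least quadratic in the number $m$ of basis functions. We determine what happens below this threshold for the Halton sequence in every dimension $s\ge2$. For Chebyshev polynomials on a hyperbolic cross and $m\le N^{1-\varepsilon}$, the condition number of the normal equations is $(1+m^2/N)^{2/5}N^{o(1)}$. For functions of mixed Sobolev smoothness $r$, the smallest worst-case $L^p$ error, $p\ge2$, attainable from the first $N$ Halton points is $N^{-r+\max\{1/5,\,1/2-1/p\}+o(1)}$. This exponent is optimal among all designs if and only if $p\ge10/3$. For every Sobol sequence, the numbers $2/5$ and $1/5$ have to be replaced by at least $1/2$ and $1/4$. The proof rests on the $p$-adic Subspace Theorem.
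\end{abstract}

\section{Introduction}

In a Least Squares Monte Carlo (LSMC) calculation, an expensive function $f$ of $s$ risk drivers is replaced by a linear combination of basis functions $\varphi_1,\ldots,\varphi_m$, see e.g. \cite{KNK18}. One selects \textbf{outer scenarios} $t^0,\ldots,t^{N-1}\in[0,1]^s$, usually from a low-discrepancy sequence, and estimates each value $f(t^i)$ by an average $y_i$ over some \textbf{inner scenarios}. The coefficients are then fitted in the model
\begin{align}\label{eq:regression}
y=X\beta+\epsilon,\qquad X_{ij}=\varphi_j(t^i).
\end{align}
Wei\ss{} and Nikoli\'c \cite{WN18} showed that $\frac1NX^TX$ is well-conditioned if the basis is orthonormal and $N$ exceeds an explicit bound. They asked for the best combination of the quantities involved, among them $m$, $N$ and the sequence.\\[12pt]
Their argument makes $\frac1NX^TX$ close to the identity, and this is costly. For the basis considered below, it needs about $m^3$ scenarios. Migliorati and Nobile \cite{MN15} proved that about $m^2$ low-discrepancy points suffice for tensor product polynomial spaces, with a more demanding condition for general downward closed spaces. Quadratic conditions also appear for Weil points \cite{ZNX14} and for rank-1 lattices \cite{KMNN21}. For lattices the obstruction is real: no algorithm recovers functions of mixed smoothness $r$ in $L^2$ from a rank-1 lattice at a better rate than $N^{-r/2}$, see \cite{BKUV17}. By contrast, $O(m\log m)$ independent random points are enough for a uniformly bounded basis \cite{CDL13}, and random points give the rate $N^{-r}$ up to logarithms \cite{KU21}. So do designs built for the purpose, such as sparse grids and their recent refinement \cite{KNU26}. Another approach combines many independently randomized nets \cite{YWP26}. None of these results says whether a classical low-discrepancy sequence, used as it is, behaves like a lattice or like a random sample.\\[12pt]
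We show that the Halton sequence does neither. Its regression problem remains uniquely solvable almost down to $N=m$, and the condition number grows like $(m^2/N)^{2/5}$ on the way. The best $L^2$ rate is $N^{-r+1/5}$, for every integer smoothness $r\ge1$ and every dimension $s\ge2$. In $L^p$ with $p\ge10/3$, and in particular in the uniform norm, nothing is lost in the exponent. All of these statements come with matching upper and lower bounds up to factors $N^{o(1)}$ (Theorem~\ref{thm:main}). Sobol sequences have the same order of discrepancy bound, but they are worse by a power of $N$ both in conditioning and in $L^2$ accuracy (Theorem~\ref{thm:sobol}).\\[12pt]
The idea is to expand $i\mapsto f(t^i)$ into exponentials with rational frequencies. From $N$ values one cannot separate frequencies which are much closer than $1/N$, and such collisions are unavoidable once $m^2$ is much larger than $N$. However, the expansion of a continuous function is redundant, so that each coefficient can be recomputed from others in many ways. Diophantine approximation shows that one of these ways avoids all collisions. It also shows that triple collisions are hardly more frequent than chance predicts, and this fixes the exponent.

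\section{Theoretical Background}

Throughout, $s\ge2$ and distinct primes $b_1,\ldots,b_s$ are fixed. Functions may be complex-valued, and $e(x):=\exp(2\pi\mathrm{i}x)$. Positive constants $c,C$ may depend on the primes and on the parameters $r,p,\gamma,\delta,\varepsilon$, but not on $N$, on the number of basis functions or on $f$. We write $A\lessapprox B$ if $A\le C_\eta N^\eta B$ for every $\eta>0$, and $A\approx B$ if $A\lessapprox B\lessapprox A$.

\paragraph{Orthonormal polynomials.} The functions $1$ and $\sqrt2\cos(\pi\nu x)$, $\nu\in\NN$, form an orthonormal basis of $L^2([0,1])$. They are the normalized Chebyshev polynomials in the risk driver $\cos(\pi x)$. We denote their tensor products by $\varphi_\nu$, $\nu\in\NN_0^s$, and regress on the \textbf{hyperbolic cross}
$$V_n:=\operatorname{span}\Big\{\varphi_\nu\ \Big|\ \prod_{j=1}^s(1+\nu_j)\le n\Big\},\qquad n\in\NN.$$
It contains every downward closed model with at most $n$ terms. Its dimension $m$ lies between $n$ and $n(1+\log n)^{s-1}$, so $m\approx n$ for $n\le N$.

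\paragraph{Condition number.} Put
$$|f|_N:=\Big(\frac1N\sum_{i=0}^{N-1}|f(t^i)|^2\Big)^{1/2}.$$
The extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ of $\frac1NX^TX$ are the extreme values of $|f|_N^2/\|f\|_2^2$ on $V_n$. The \textbf{condition number} is $\kappa=\lambda_{\max}/\lambda_{\min}$. Since $V_n$ contains the constants, $\lambda_{\min}\le1\le\lambda_{\max}$.

\paragraph{Mixed smoothness.} For $r\in\NN$, let $H^r$ be the space of functions on $[0,1]^s$ with
$$\|f\|_{H^r}^2:=\sum_{a\in\{0,\ldots,r\}^s}\|\partial^af\|_2^2<\infty.$$
This is the Hilbert tensor product of $s$ univariate Sobolev spaces. It embeds into $C([0,1]^s)$, and no periodicity is assumed. The accuracy which a design permits is
$$\err_N(r,p):=\inf_{A}\ \sup_{\|f\|_{H^r}\le1}\big\|f-A\big(f(t^0),\ldots,f(t^{N-1})\big)\big\|_p,$$
where $A$ ranges over all maps into $L^p$. It is well known that
\begin{align}\label{eq:radius}
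\err_N(r,p)=\sup\big\{\|f\|_p\ \big|\ \|f\|_{H^r}\le1,\ |f|_N=0\big\}.
\end{align}
Indeed, no algorithm distinguishes such an $f$ from $-f$. Conversely, interpolation with minimal $H^r$ norm is an orthogonal projection, so its error belongs to the set on the right.

\paragraph{Halton sequence.} Let $\ZZ_b$ denote the $b$-adic integers and let
$$\rho_b\Big(\sum_{l\ge0}z_lb^l\Big):=\sum_{l\ge0}z_lb^{-l-1},\qquad z_l\in\{0,\ldots,b-1\}.$$
Then $\rho=(\rho_{b_1},\ldots,\rho_{b_s})$ maps $\Omega:=\ZZ_{b_1}\times\cdots\times\ZZ_{b_s}$ continuously onto $[0,1]^s$ and identifies Haar measure with Lebesgue measure. With $\ZZ$ embedded diagonally in $\Omega$, the \textbf{Halton sequence} \cite{Hal60} is $t^i=\rho(i)$. We identify $f$ with $f\circ\rho$ and use Fourier analysis on $\Omega$, as in \cite{Hel10}.\\[12pt]
Let $\cQ$ be the set of integers $q=b_1^{k_1}\cdots b_s^{k_s}$ with $k_j\in\NN_0$. At most $(1+\log_2x)^s$ of them lie in $[1,x]$. Hence, for fixed $a>0$ and $0<x\le N$,
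\begin{align}\label{eq:sums}
\sum_{q\le x}1\lessapprox1,\qquad\sum_{q>x}q^{-a}\lessapprox x^{-a}.
\end{align}
Here and below, $q$ runs through $\cQ$. The characters of $\Omega$ are $z\mapsto e(\xi z)$, where the \textbf{frequency} $\xi\in\mathbb{Q}/\ZZ$ has reduced denominator $q(\xi)\in\cQ$. Every frequency is uniquely a sum $\xi_1+\cdots+\xi_s$ in which $q(\xi_j)$ is a power of $b_j$. We write $\hat f(\xi)$ for the Fourier coefficients and put
$$\Delta_qf(z):=\sum_{q(\xi)=q}\hat f(\xi)e(\xi z),\qquad B_\gamma(f):=\sum_qq^\gamma\|\Delta_qf\|_2.$$
The part of the last sum with $q>R$ is denoted by $B_\gamma^{>R}(f)$.\\[12pt]
In one variable, let $E_k$ average over the residue classes modulo $b^k$, which correspond to the $b$-adic intervals of length $b^{-k}$. Put $\Delta_{(k)}:=E_k-E_{k-1}$ with $E_{-1}:=0$. Then $\Delta_q=\Delta_{(k_1)}\otimes\cdots\otimes\Delta_{(k_s)}$. Since $\Delta_qf(z)$ depends only on $z$ modulo $q$,
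\begin{align}\label{eq:periodic}
\|\Delta_qf\|_\infty\le q^{1/2}\|\Delta_qf\|_2,\qquad|\Delta_qf|_N\le(1+q/N)^{1/2}\|\Delta_qf\|_2.
\end{align}
In particular, $\sum_q\Delta_qf$ converges uniformly on $\Omega$ to $f$ if $f$ is continuous and $B_{1/2}(f)<\infty$.

\begin{lem}\label{lem:smooth}
Let $f\in H^r$, $\frac12\le\gamma<1$ and $\delta>0$. Then $\|\Delta_qf\|_2\le Cq^{-1}\|f\|_{H^1}$, so $B_\gamma(f)$ is finite. Moreover, for $0<R\le N$,
$$B_\gamma^{>R}(f)\lessapprox N^{-\delta(1-\gamma)}B_\gamma(f)+N^{r\delta}R^{\gamma-r}\|f\|_{H^r}.$$
\end{lem}
\begin{proof}
We use the multiwavelet decomposition of \cite{Alp93}. Let $P_k$ be the orthogonal projection onto the piecewise polynomials of degree less than $r$ on the $b$-adic intervals of length $b^{-k}$. For $u\in\cQ$, define $\Lambda_u$ like $\Delta_u$, with $P_k$ in place of $E_k$. Then $f=\sum_u\Lambda_uf$ in $L^2$. Taking tensor products of the univariate approximation bound gives
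$$\|\Lambda_uf\|_2\le Cu^{-r}\|f\|_{H^r}.$$
For $r=1$ this is the first claim.

The operator $\Delta_{(l)}(P_k-P_{k-1})$ vanishes for $l<k$. For $l\ge k$ its norm is at most $Cb^{k-l}$, by Poincar\'e's inequality and the bound $\|g'\|_2\le Cb^k\|g\|_2$ on each polynomial piece. Thus $\Delta_q\Lambda_u$ and its adjoint vanish unless $u\mid q$, and then they have norm at most $Cu/q$. In particular,
$$\|\Lambda_uf\|_2\le C\sum_{q:\,u\mid q}\frac uq\,\|\Delta_qf\|_2\le Cu^{-\gamma}B_\gamma(f).$$
For $u\le RN^{-\delta}$ we use this bound and obtain
$$B_\gamma^{>R}(\Lambda_uf)\le C\sum_{q>R}q^{\gamma-1}u^{1-\gamma}B_\gamma(f)\lessapprox N^{-\delta(1-\gamma)}B_\gamma(f).$$
For larger $u$ we use $B_\gamma(\Lambda_uf)\le Cu^\gamma\|\Lambda_uf\|_2\le Cu^{\gamma-r}\|f\|_{H^r}$. Summation over $u$ with \eqref{eq:sums} finishes the proof.
\end{proof}

The first claim, together with \eqref{eq:sums} and \eqref{eq:periodic}, also yields
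\begin{align}\label{eq:upper}
|f|_N\lessapprox\|f\|_2+N^{-1}\|f\|_{H^1}.
\end{align}

\paragraph{Evertse's Theorem.} Our arithmetic input is the following consequence of the $p$-adic Subspace Theorem of Schmidt and Schlickewei. It is the rational case of \cite{Eve84}, Theorem~2.\footnote{Diophantine tools, namely linear forms in $p$-adic logarithms, were applied to the discrepancy of the Halton sequence by Levin \cite{Lev18}.} Let $S=\{\infty,b_1,\ldots,b_s\}$, with the usual absolute values $|\cdot|_v$. For an integer $x\ne0$, the product $\prod_{v\in S}|x|_v$ is the largest divisor of $x$ which is coprime to $b_1\cdots b_s$.

\begin{thm}[Evertse]\label{thm:evertse}
For $k\in\NN$ and $\eta>0$ there is $c>0$ with the following property. If $x_1,\ldots,x_k$ are integers of which no non-empty subsum vanishes, and $\emptyset\ne S'\subset S$, then
$$\prod_{i=1}^k\prod_{v\in S}|x_i|_v\cdot\prod_{v\in S'}|x_1+\cdots+x_k|_v\ \ge\ c\,\big(\max_i|x_i|\big)^{-\eta}\prod_{v\in S'}\max_i|x_i|_v.$$
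\end{thm}

We need two consequences. The first separates fractions with bounded numerators from other fractions.

\begin{lem}\label{lem:gap}
For $L\in\NN$ and $\eta>0$ there is $c>0$ with the following property. Let $u_1,\ldots,u_s,Q\in\cQ$ be at most $Y$, and let $a,h_1,\ldots,h_s$ be integers with $|h_j|\le L$. Then $\sum_jh_j/u_j-a/Q$ is either zero or of modulus at least $cY^{-1-\eta}$.
\end{lem}
\begin{proof}
We may assume that the sum is non-zero and of modulus at most one. Delete a maximal collection of terms with sum zero. No subsum of the remaining terms vanishes. Multiplied by $u_1\cdots u_sQ$, they become integers $x_i$ of size $O(Y^{s+1})$. The product $\prod_{v\in S}|x_i|_v$ is at most $|a|$ for the term $a/Q$ and at most $L$ for the others.

Apply Theorem~\ref{thm:evertse} with $S'=\{\infty\}$. If $a/Q$ remains, the largest term has modulus at least $|a|/Q$, and we get the lower bound $cY^{-\eta}/Q$. Otherwise the largest term has modulus at least $1/Y$, and we get $cY^{-1-\eta}$.
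\end{proof}

The second consequence counts collisions. It is essential that the bounds contain no additive constant.

\begin{lem}\label{lem:count}
Let $q_1,q_2,q_3\in\cQ$ be at most $N$ and let $\omega_2,\omega_3>0$. Consider points $x_i\in q_i^{-1}\ZZ/\ZZ$ of the circle $\RR/\ZZ$.
\begin{itemize}
\item[(a)] At most $2\omega_2q_1q_2$ pairs satisfy $0<\operatorname{dist}(x_1,x_2)\le\omega_2$.
\item[(b)] The number of triples of distinct points with $\operatorname{dist}(x_1,x_i)\le\omega_i$ for $i=2,3$ is $\lessapprox\omega_2\omega_3q_1q_2q_3$.
\end{itemize}
\end{lem}
\begin{proof}
The difference $x_2-x_1$ is a multiple of $1/\operatorname{lcm}(q_1,q_2)$, and each multiple occurs $\gcd(q_1,q_2)$ times. This proves (a).

For (b) we may assume $\omega_2,\omega_3\le\frac12$. Put $g=\gcd(q_1,q_2,q_3)$. The vectors $(y_2,y_3)=(x_2-x_1,x_3-x_1)$ with $x_i\in q_i^{-1}\ZZ$ form a plane lattice. The kernel of this parametrization is $g^{-1}\ZZ\,(1,1,1)$. Hence the lattice has covolume $A=g/(q_1q_2q_3)$, and each of its vectors comes from $g$ triples modulo one. Call a vector admissible if $y_2y_3(y_2-y_3)\ne0$. We must show that the box $|y_2|\le\omega_2$, $|y_3|\le\omega_3$ contains $\lessapprox\omega_2\omega_3/A$ admissible vectors.

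For an admissible vector in the box, apply Theorem~\ref{thm:evertse} with $S'=S$ to the integers $q_1q_2q_3y_2$ and $-q_1q_2q_3y_3$. This gives
$$1\lessapprox\prod_{v\in S}\frac{|y_2y_3(y_2-y_3)|_v}{\max\{|y_2|_v,|y_3|_v\}}.$$
The factor at $\infty$ is at most $2|y_2y_3|$. The factor at a prime $v$ is the product of the two smallest of the three numbers $|x_i-x_j|_v$. If $u\le u'\le u''$ are the powers of $v$ contained in $q_1,q_2,q_3$, then one of these numbers is at most $u'$ and all are at most $u''$. So the factor is at most $u'u''$, and the primes together contribute at most $q_1q_2q_3/g$. Therefore
\begin{align}\label{eq:product}
A\lessapprox|y_2y_3|.
\end{align}

Suppose that the lattice points in the box are not collinear, and let $k\ge3$ be their number. A triangulation of them has at least $k-2$ triangles, each of area at least $A/2$. Hence $k\le C\omega_2\omega_3/A$.

Otherwise they are the multiples $j(y_2,y_3)$, $|j|\le h$, of one vector. If any of them is admissible, then $h\ge1$ and $(y_2,y_3)$ is admissible. By \eqref{eq:product}, their number is $2h\le2h^2\le2\omega_2\omega_3/|y_2y_3|\lessapprox\omega_2\omega_3/A$.
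\end{proof}

\paragraph{Redundancy.} The coarse Haar coefficients of a continuous function are determined by its fine ones, because the jumps have to cancel. A related phenomenon for Besov spaces is studied in \cite{GSU23}. We need a version in which every Fourier coefficient is recomputed from boundedly many others, and in which these others can be varied through a parameter $d$.

\begin{lem}\label{lem:redundancy}
Let $\frac12<\gamma<1$, $d\in\NN$ and $\tau>0$. There are integers $D>d$ and $L$, a constant $C$ and bounded linear operators $T_q$ on $L^2(\Omega)$, $q\in\cQ$, with the following properties.
\begin{itemize}
\item[(a)] $\sum_qq^\gamma\|\Delta_qf-T_qf\|_2\le\tau B_\gamma(f)$ for all $f\in H^1$.
\item[(b)] $\sum_qq^\gamma\|T_qF\|_2\le CB_\gamma(F)$ for all $F\in L^2(\Omega)$.
\item[(c)] If $q(\xi)=q=b_1^{k_1}\cdots b_s^{k_s}$, then $\widehat{T_qF}(\xi)$ depends only on the values of $\hat F$ on a set $I(\xi)$. Every $\xi'\in I(\xi)$ satisfies $\xi_j'-\xi_j=h_jb_j^{-k_j-D}$ with integers $|h_j|\le L$. Moreover, for each $j$ with $k_j\ge1$,
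\begin{align}\label{eq:inputs}
\xi_j'=\xi_j-d\,b_j^{1-k_j}\quad\text{or}\quad b_j^{k_j+d}\le q(\xi_j')<b_j^{k_j+D}.
\end{align}
\end{itemize}
\end{lem}
\begin{proof}
We first work in one variable with base $b$. Let $g$ be continuous on $[0,1]$. At a common endpoint of two intervals of length $b^{-d}$, the jump of $E_dg$ is the negative of the jump of $g-E_dg$. The latter is the difference of the values of $g-E_dg$ at the two preimages of the endpoint in $\ZZ_b$. The jumps determine $E_dg$ up to a constant, so they determine $\Delta_{(1)}g$. Hence there is a bounded linear operator $A$ from $C(\ZZ_b)$ to the functions of $z$ modulo $b$ such that
$$A(g-E_dg)=\Delta_{(1)}g\qquad\text{for all }g\in C([0,1]).$$

For $k\ge1$ write $z=z_0+b^{k-1}z'$ with $0\le z_0<b^{k-1}$, so that $\rho_b(z)=\rho_b(z_0)+b^{1-k}\rho_b(z')$. Let $A_k$ apply $A$ in the variable $z'$ for each fixed $z_0$. With $\psi(z):=e(dz/b^{k-1})$, define
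$$U_k:=\psi\,\Delta_{(k)}+(1-\psi)\,A_k(\mathrm{Id}-E_{k-1+d}),\qquad U_0:=\Delta_{(0)}.$$
Then $U_kg=\Delta_{(k)}g$ for $g\in C([0,1])$, and $U_k\Delta_{(k')}=0$ for $k'<k$. Put $U_{k,l}:=U_k\Delta_{(k+l)}$. For $k\ge1$ this operator equals $\psi\Delta_{(k)}$ if $l=0$, vanishes if $0<l<d$, and equals $(1-\psi)A_k\Delta_{(k+l)}$ if $l\ge d$. A function $G$ of $z'$ modulo $b^{l+1}$ satisfies $\|G\|_\infty\le b^{(l+1)/2}\|G\|_2$. So the $L^2$ operator norms obey $\|U_{k,l}\|\le C_db^{l/2}$. As $\gamma>\frac12$,
\begin{align}\label{eq:Usum}
\sum_{l\ge0}b^{-\gamma l}\sup_k\|U_{k,l}\|\le M
\end{align}
with a finite $M$, which we choose to serve for all $s$ bases.

Next fix $l\ge d$. On functions of $z'$ modulo $b^{l+1}$, the operator $A$ is given by a matrix $(A_{aa'})$ with $0\le a,a'<b^{l+1}$. The condition $z'\equiv a$ means that $z/b^{k+l}$ lies modulo one in the interval $K_a:=[ab^{-l-1},(a+1)b^{-l-1})$. For $G=\Delta_{(k+l)}F$ we thus have
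$$U_{k,l}F(z)=\sum_{a,a'}A_{aa'}\,\chi_a\big(z/b^{k+l}\big)\,G\big(z+(a'-a)b^{k-1}\big),$$
where $\chi_a(x):=(1-e(db^{l+1}x))\mathbf 1_{K_a}(x)$. The function $\chi_a$ does not depend on $k$. It is continuous on the circle, because its first factor vanishes at both ends of $K_a$; this is the purpose of $\psi$. So we may replace each $\chi_a$ by a trigonometric polynomial and change $U_{k,l}$ by arbitrarily little in norm, uniformly in $k$. Translations do not move frequencies. Hence the new operator moves frequencies only by bounded multiples of $b^{-k-l}$.

Let $\tau'>0$. Choose $D>d$ so that the terms $l\ge D$ contribute at most $\tau'/2$ to \eqref{eq:Usum} for all bases. Put $T_{k,0}:=U_{k,0}$. For $k\ge1$ and $d\le l<D$, let $T_{k,l}$ be the approximation just described, and let $T_{k,l}:=0$ in all other cases. If the approximations are close enough, then
$$\sum_{l\ge0}b^{-\gamma l}\sup_k\|U_{k,l}-T_{k,l}\|\le\tau'.$$

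We return to $s$ variables. For $q=\prod b_j^{k_j}$ and $u=\prod b_j^{l_j}$ put
$$U_q^u:=\bigotimes_jU_{k_j,l_j},\qquad T_q^u:=\bigotimes_jT_{k_j,l_j},\qquad T_q:=\sum_uT_q^u.$$
Property (c) holds by construction. Exchanging one tensor factor at a time gives
$$\sum_uu^{-\gamma}\sup_q\|U_q^u-T_q^u\|\le s\tau'(M+\tau')^{s-1},$$
which is at most $\tau$ for small $\tau'$. Likewise, $\sum_uu^{-\gamma}\sup_q\|T_q^u\|\le(M+\tau')^s$. Since $T_q^u=T_q^u\Delta_{qu}$, this proves (b).

The identity $(\bigotimes_jU_{k_j})f=\Delta_qf$ holds for products of continuous univariate functions. Both sides are bounded in the supremum norm, so it extends to $C([0,1]^s)$. For $f\in H^1$ we insert the uniformly convergent expansion of $f$ and obtain $\Delta_qf=\sum_uU_q^u\Delta_{qu}f$. Therefore
$$\sum_qq^\gamma\|\Delta_qf-T_qf\|_2\le\sum_{u,q}u^{-\gamma}\|U_q^u-T_q^u\|\,(qu)^\gamma\|\Delta_{qu}f\|_2\le\tau B_\gamma(f),$$
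which is (a).
\end{proof}

\section{Regression design}

\paragraph{Calculation of the coefficients.} We first record what the values of $f\in H^1$ at the Halton points reveal about $\hat f$. Fix $0<\delta<\frac16$, let $N$ be large, and let
$$1\le R\le N^{1-3\delta},\qquad\omega:=N^{\delta-1},\qquad\Theta:=\{\xi\mid q(\xi)\le R\}.$$
Then $|\Theta|\lessapprox R$. Two distinct elements of $\Theta$ are \textbf{neighbours} if their distance on the circle is at most $\omega$. An element without neighbours is \textbf{isolated}. Let $\mathcal N(\xi)$ consist of $\xi$ and its neighbours. Since $2\omega<1/R$, this set contains at most one frequency of each denominator, so $|\mathcal N(\xi)|\lessapprox1$.\\[12pt]
Choose a smooth function $w_0$ with support in $(0,1)$ and integral one. Put $w_1:=-w_0'/(2\pi\mathrm i)$ and $\tilde w(y):=\int w_0(x)e(xy)\,\mathrm dx$. With $f_R:=\sum_{q\le R}\Delta_qf$, define
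$$W_l(\xi):=\frac1N\sum_{i=0}^{N-1}w_l(i/N)f_R(i)e(-\xi i),\qquad l=0,1.$$
For $\xi'\in\mathcal N(\xi)$, let $y(\xi')$ be $N$ times the representative of $\xi'-\xi$ in $[-\omega,\omega]$. Poisson summation and the rapid decay of $\tilde w$ beyond $N^\delta$ give, with $0^0=1$,
\begin{align}\label{eq:window}
W_l(\xi)=\sum_{\xi'\in\mathcal N(\xi)}\hat f(\xi')\,y(\xi')^l\,\tilde w(y(\xi'))+O(N^{-2}\|f\|_2).
\end{align}
For $q\le N$, each residue class modulo $q$ contains at most $2N/q$ of the indices $i$. Parseval's identity modulo $q$ and the Cauchy-Schwarz inequality therefore show that $\sum_{a=0}^{q-1}|W_l(a/q)|^2\le C|f_R|_N^2$. We sum over $q\le R$ and estimate $|f-f_R|_N$ by \eqref{eq:periodic}. For $\frac12\le\gamma<1$ this gives
\begin{align}\label{eq:sieve}
\Big(\sum_{\xi\in\Theta}|W_l(\xi)|^2\Big)^{1/2}\lessapprox|f|_N+R^{-\gamma}B_\gamma^{>R}(f).
\end{align}

\paragraph{The main result.} For $2\le p\le\infty$ and $1\le n\le N$ define
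$$\Phi_p(n):=\max\big\{n^{1/2-1/p},\ (n^2/N)^{1/5}\big\}.$$

\begin{thm}\label{thm:main}
Let $t^0,\ldots,t^{N-1}$ be the first $N$ points of the Halton sequence in $s\ge2$ distinct prime bases. Let $r\in\NN$, $2\le p\le\infty$ and $\varepsilon>0$.
\begin{itemize}
\item[(i)] For all real $1\le n\le N$ and all $f\in H^r$,
$$\|f\|_p\lessapprox\Phi_p(n)\big(|f|_N+n^{-r}\|f\|_{H^r}\big).$$
\item[(ii)] For all sufficiently large $N$ and all $n\le N^{1-\varepsilon}$, the design matrix of $V_n$ has full column rank $m$, and
$$\kappa(\tfrac1NX^TX)\approx\Big(1+\frac{m^2}N\Big)^{2/5}.$$
\item[(iii)] The smallest worst-case error is
$$\err_N(r,p)\approx N^{-r+\max\{1/5,\ 1/2-1/p\}}.$$
\end{itemize}
\end{thm}

Estimates of type (i) are known as sampling inequalities, see \cite{RW17} for the case of sparse grids. The error in (iii) is attained by interpolation with minimal $H^r$ norm. We prove the upper bounds first.

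\begin{proof}[Proof of the upper bounds]
For bounded $N$, part (i) follows from $\|f\|_\infty\le C\|f\|_{H^r}$. So let $N$ be large and $f\ne0$. We use the notation above with $R:=\min\{n,N^{1-3\delta}\}$ and $\gamma:=\frac12+\delta$.

\medskip
\emph{Step 1: Collisions can be avoided.} Round the exponent of $b_j$ in each $q\le R$ up to a multiple of $\lfloor\delta\log N/(s\log b_j)\rfloor$. This produces at most $J$ moduli $Q\in\cQ$, where $J$ depends only on $s$ and $\delta$. All of them are at most $N^{1-2\delta}$, and every $q\le R$ divides one of them.

Apply Lemma~\ref{lem:redundancy} with $\tau=1/(2J+2)$ and $d=d_0,\ldots,d_J$, where $d_0=1$ and $d_{i+1}$ is the number $D$ obtained for $d_i$. Denote the resulting operators and sets by $T_q^{(i)}$ and $I_i(\xi)$. From now on put $D:=d_{J+1}$ and $C_0:=(b_1\cdots b_s)^D$. With a suitable $L$, all shifts in Lemma~\ref{lem:redundancy}(c) have the form $h_jb_j^{-k_j-D}$ with $|h_j|\le L$. None of these constants depends on $N$.

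Let $q(\xi)=\prod b_j^{k_j}\le R/C_0$. The elements of $I_i(\xi)$ have denominators dividing $C_0q(\xi)$, so they lie in $\Theta$. We claim that one of the sets $I_0(\xi),\ldots,I_J(\xi)$ consists of isolated frequencies only.

Suppose not. By the pigeonhole principle, there are indices $i\ne i'$, elements $\xi'\in I_i(\xi)$ and $\xi''\in I_{i'}(\xi)$, and one of the moduli $Q$, such that both $\xi'$ and $\xi''$ have a neighbour in $Q^{-1}\ZZ/\ZZ$. Then
$$\xi'-\xi''=\sum_jh_jb_j^{-k_j-D},\qquad|h_j|\le2L,$$
lies within $2\omega=2N^{\delta-1}$ of a fraction $a/Q$. Lemma~\ref{lem:gap} with $Y=N^{1-2\delta}$ and $\eta=\delta/2$ shows that it equals this fraction when $N$ is large. As the primes are distinct, it follows that
\begin{align}\label{eq:divides}
b_j^{k_j+D}\mid Qh_j\qquad\text{for all }j.
\end{align}
On the other hand, $\xi'$ differs from its neighbour by a non-zero amount of at most $\omega$. Hence $\operatorname{lcm}(C_0q(\xi),Q)\ge1/\omega\ge N^\delta Q$. So there is an index $j$ with
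$$b_j^{k_j+D}\big/\gcd\big(b_j^{k_j+D},Q\big)\ge N^{\delta/s}.$$
For large $N$ this implies $b_j^{k_j-1}>D$ and, by \eqref{eq:divides}, $h_j=0$. Thus $\xi_j'=\xi_j''$.

This contradicts \eqref{eq:inputs}. Indeed, the first alternative gives different frequencies for $d_i$ and $d_{i'}$, both with denominator $b_j^{k_j}$. The second alternative gives larger denominators, which lie in disjoint ranges for $i$ and $i'$. The claim follows.

\medskip
\emph{Step 2: The data control $B_{1/2}(f)$.} Let $f_\iso$ be the part of the Fourier series of $f$ with isolated frequencies. For $q(\xi)=q\le R/C_0$, Step~1 provides an $i$ such that $T_q^{(i)}f$ and $T_q^{(i)}f_\iso$ have the same coefficient at $\xi$. Consequently
$$\|\Delta_qf\|_2\le\sum_{i=0}^J\Big(\|T_q^{(i)}f_\iso\|_2+\|\Delta_qf-T_q^{(i)}f\|_2\Big).$$
We multiply by $q^\gamma$, sum, and use parts (a) and (b) of Lemma~\ref{lem:redundancy}:
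$$B_\gamma(f)\le CB_\gamma(f_\iso)+\tfrac12B_\gamma(f)+B_\gamma^{>R/C_0}(f).$$
For isolated $\xi$, formula \eqref{eq:window} reads $\hat f(\xi)=W_0(\xi)+O(N^{-2}\|f\|_2)$. Together with \eqref{eq:sieve} and $\|f\|_2\le B_\gamma(f)$, this gives
$$B_\gamma(f_\iso)\lessapprox R^\gamma\|f_\iso\|_2\lessapprox R^\gamma|f|_N+B_\gamma^{>R}(f)+N^{\gamma-1}B_\gamma(f).$$
Since $1-\gamma>\frac13$, Lemma~\ref{lem:smooth} now yields
$$B_\gamma(f)\lessapprox R^\gamma|f|_N+N^{r\delta}R^{\gamma-r}\|f\|_{H^r}+N^{-\delta/3}B_\gamma(f).$$
The last term is finite and can be absorbed for large $N$. Because $B_{1/2}\le B_\gamma$ and $R\ge nN^{-3\delta}$, we arrive at
\begin{align}\label{eq:energy}
\mathcal E:=|f|_N+R^{-1/2}B_{1/2}(f)\lessapprox N^{(4r+1)\delta}\big(|f|_N+n^{-r}\|f\|_{H^r}\big).
\end{align}

\medskip
\emph{Step 3: Few coefficients are badly determined.} For $\xi\in\Theta$ put
$$a(\xi):=|W_0(\xi)|+|W_1(\xi)|+N^{-2}\|f\|_2+\sum_{\xi'\in\mathcal N(\xi)}\Big(\frac{q(\xi')}R\Big)^{1/2}|\hat f(\xi')|.$$
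From \eqref{eq:sieve}, $|\mathcal N(\xi)|\lessapprox1$ and $\sum_\xi q(\xi)|\hat f(\xi)|^2\le B_{1/2}(f)^2$ we get
\begin{align}\label{eq:asum}
\sum_{\xi\in\Theta}a(\xi)^2\lessapprox\mathcal E^2.
\end{align}
Let $\Theta_K$ be the set of $\xi\in\Theta$ with $|\hat f(\xi)|>Ka(\xi)$. We claim that there is a constant $K_0\ge1$ such that
\begin{align}\label{eq:few}
|\Theta_K|\lessapprox\omega R^2K^{-5}\qquad\text{for all }K\ge K_0.
\end{align}

Let $\xi\in\Theta_K$. The definition of $a(\xi)$ shows that $q_1:=q(\xi)<R/K^2$. If $K_0$ is large, then $\xi$ is not isolated, by \eqref{eq:window}. Let $\xi'$ be a neighbour with the smallest denominator $q_2$. Formula \eqref{eq:window} for $l=0$ gives $|\hat f(\xi)|\le C(R/q_2)^{1/2}a(\xi)$. Hence $q_2\le CR/K^2$.

If there are further neighbours, let $q_3$ be the smallest denominator among them. Otherwise put $q_3:=R$. In the combination $W_0(\xi)-W_1(\xi)/y(\xi')$, the frequency $\xi$ has weight one and $\xi'$ has weight zero. Since $\tilde w(y)$ and $y\tilde w(y)$ are bounded, we obtain
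$$|\hat f(\xi)|\le C\big(1+|y(\xi')|^{-1}\big)(R/q_3)^{1/2}a(\xi).$$
As $|y(\xi')|\le N^\delta$, the bracket is at most $2N^\delta/|y(\xi')|$. It follows that
$$\operatorname{dist}(\xi,\xi')\le C\omega K^{-1}(R/q_3)^{1/2}.$$

There are $\lessapprox1$ choices of the denominators, so we may fix them. By Lemma~\ref{lem:count}(a), the number of $\xi\in\Theta_K$ with exactly one neighbour is at most $Cq_1q_2\omega/K\le C\omega R^2K^{-5}$. By Lemma~\ref{lem:count}(b) with $\omega_3=\omega$, the number of those with several neighbours is
$$\lessapprox q_1q_2q_3\,\omega^2K^{-1}(R/q_3)^{1/2}\le C\omega R^2K^{-5}\cdot\omega R.$$
Since $\omega R\le1$, this proves \eqref{eq:few}.

\medskip
\emph{Step 4: Summation.} Put $\alpha:=\frac12-\frac1p$. A sum $G$ of at most $k$ characters satisfies $\|G\|_\infty\le k^{1/2}\|G\|_2$, and hence $\|G\|_p\le k^\alpha\|G\|_2$. In particular,
$$\|f-f_R\|_p\le\sum_{q>R}q^\alpha\|\Delta_qf\|_2\le R^\alpha\mathcal E.$$
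By \eqref{eq:asum}, the frequencies in $\Theta\setminus\Theta_{K_0}$ contribute $\lessapprox R^\alpha\mathcal E$ to $\|f\|_p$.

The other frequencies lie in the sets $\Theta_K\setminus\Theta_{2K}$ with $K=K_0,2K_0,4K_0,\ldots$ and $K<R^{1/2}$. There are $O(\log N)$ such sets, and each non-empty one contributes $\lessapprox K|\Theta_K|^\alpha\mathcal E$. If $\alpha\ge\frac15$, then \eqref{eq:few} gives $K|\Theta_K|^\alpha\lessapprox(\omega R^2)^\alpha\le R^\alpha$. If $\alpha<\frac15$, it gives $K|\Theta_K|^\alpha\le K|\Theta_K|^{1/5}\lessapprox(\omega R^2)^{1/5}$. Altogether,
$$\|f\|_p\lessapprox N^\delta\,\Phi_p(n)\,\mathcal E.$$
We insert \eqref{eq:energy}. Since $\delta$ was arbitrary, (i) follows.

\medskip
\emph{Step 5: Consequences.} The upper bound in (iii) follows from \eqref{eq:radius} and (i) with $n=N$.

For (ii), let $f\in V_n$ and $n\le N^{1-\varepsilon}$. Termwise differentiation gives $\|f\|_{H^r}\le Cn^r\|f\|_2$ for every $r$. Take $0<\delta\le\varepsilon$ and $r\ge1/\delta$, and apply (i) with $nN^\delta$ in place of $n$. As $\Phi_p\le N^{1/2}$, the term containing $\|f\|_{H^r}$ is $\lessapprox N^{-1/2}\|f\|_p$ and can be absorbed for large $N$. The choice $\delta=\varepsilon$ shows that $X$ has full column rank for large $N$. Since $\delta$ can be taken arbitrarily small,
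\begin{align}\label{eq:MZ}
\|f\|_p\lessapprox\Phi_p(n)\,|f|_N\qquad\text{for all }f\in V_n.
\end{align}
For $p=2$ this says $1/\lambda_{\min}\lessapprox(1+n^2/N)^{2/5}$. Finally, $\lambda_{\max}\lessapprox1$ by \eqref{eq:upper}.
\end{proof}

\paragraph{Sharpness.} The lower bounds come from a function of the first risk driver which the design can hardly distinguish from a function of the second.

\begin{lem}\label{lem:lower}
Every design satisfies $\err_N(r,p)\ge cN^{-r+1/2-1/p}$ for $2\le p\le\infty$.

Suppose moreover that, in each of the first two coordinates, the points have mutual distances at least $c_0/N$. Let $g_1,g_2$ be step functions of modulus one with at most $M\ge1$ jumps each. Assume that one of them has integral zero and that $|g_1(t_1^i)-g_2(t_2^i)|\le\mu$ for all $i$. Then, for $n\le N$ and with constants depending also on $c_0$,
$$\kappa(\tfrac1NX^TX)\ge\frac c{\mu^2+M/n},\qquad\err_N(r,p)\ge\frac{cN^{-r}}{(\mu^2+M/N)^{1/2}}.$$
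\end{lem}
\begin{proof}
Some open interval of length $1/(N+1)$ in $[0,1]$ contains no first coordinate of the design. A smooth bump in $x_1$ on this interval, inserted in \eqref{eq:radius}, proves the first claim.

Note that $g_1(x_1)-g_2(x_2)$ has $L^2$ norm $\sqrt2$. Extend $g_j$ to an even function of period two, and let $f_j$ be its Fej\'er mean of degree less than $n$. The decay of the Fej\'er kernel gives
$$|f_j(x)-g_j(x)|^2\le C\sum_y(1+n|x-y|)^{-2},$$
where $y$ runs through the jumps of $g_j$. Both the integral of the right-hand side and its average over the design are at most $CM/n$. So $f:=f_1(x_1)-f_2(x_2)\in V_n$ satisfies $|f|_N^2\le C(\mu^2+M/n)$, and $\|f\|_2\ge1$ if $M/n$ is small. This proves the bound for $\kappa$, which is trivial if $M/n$ is not small.

For the last bound put $\zeta:=(\mu^2+M/N)^{1/2}$. By the first claim, we may assume that $\zeta$ is small. Now let $f_j$ be the convolution of $g_j$ with a smooth mollifier supported in $[-1/N,1/N]$. It differs from $g_j$ only within $1/N$ of a jump. Thus $f:=f_1(x_1)-f_2(x_2)$ satisfies
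$$\|f\|_2\ge\sqrt2-C\zeta,\qquad|f|_N\le C\zeta,\qquad\|f\|_{H^r}\le CN^r\zeta.$$
Take a smooth $\chi$ with $\chi(0)=1$ and support in $(-c_0/2,c_0/2)$, and subtract $\sum_if(t^i)\chi(N(x_1-t_1^i))$ from $f$. The summands have disjoint supports, so this correction has $L^2$ norm at most $C\zeta$ and $H^r$ norm at most $CN^r\zeta$. The corrected function vanishes on the design and has $L^p$ norm at least one. Now apply \eqref{eq:radius}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
The $j$-th coordinates of the first $N$ Halton points have mutual distances at least $1/(b_jN)$. Put $Y:=(N^2n)^{1/5}$. For $j=1,2$, let $u_j$ be the smallest power of $b_j$ exceeding $Y$. Choose integers with $a_1u_2-a_2u_1=1$.

The character $e(a_jz/u_j)$ corresponds to a step function $g_j$ on $[0,1)$ with integral zero and at most $u_j\le CY$ jumps. For $0\le i<N$,
$$|g_1(t_1^i)-g_2(t_2^i)|=\big|e\big(i/(u_1u_2)\big)-1\big|\le2\pi N/Y^2.$$
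Since $N^2/Y^4=Y/n=(N/n^2)^{2/5}$, Lemma~\ref{lem:lower} gives $\kappa\ge c(n^2/N)^{2/5}$. With $n=N$ it gives $\err_N(r,p)\ge cN^{-r+1/5}$. Together with $\kappa\ge1$, $m\approx n$ and the first claim of the lemma, this completes (ii) and (iii).
\end{proof}

\paragraph{Sobol sequences.} We need only two properties of a Sobol sequence, see \cite{Nie92}, Chapter~4. The binary digits of each coordinate of $t^i$ are linear functions over $\mathbb F_2$ of the binary digits of $i$. Moreover, each coordinate of the first $2^k$ points runs through the multiples of $2^{-k}$ in $[0,1)$.

\begin{thm}\label{thm:sobol}
For the first $N$ points of any Sobol sequence in dimension $s\ge2$, all $n\le N$ and $2\le p\le\infty$,
$$\kappa(\tfrac1NX^TX)\ge c\,(n^2/N)^{1/2},\qquad\err_N(r,p)\ge cN^{-r+1/4}.$$
\end{thm}
\begin{proof}
Let $N\le2^k<2N$. The first $\lfloor k/2\rfloor+1$ digits of the first two coordinates are more than $k$ linear forms in the $k$ digits of $i$. Hence there are two sets of these digit positions, not both empty, such that the corresponding digit sums of $t_1^i$ and $t_2^i$ agree modulo two for all $i<N$. Let $g_1,g_2$ be the associated Walsh functions. Lemma~\ref{lem:lower} applies with $\mu=0$ and $M\le3\sqrt N$.
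\end{proof}

The gap between the two sequences therefore has a simple cause. On Sobol points, the two step functions agree exactly. On Halton points they drift apart, and keeping the drift small requires more jumps.

\paragraph{Noisy responses.} In LSMC the responses carry a simulation error. The growth of the condition number does not affect the exponent with which this error enters the fit.

\begin{cor}\label{cor:lsmc}
Let $f=\sum_\nu\beta_\nu\varphi_\nu$ with $\sum_\nu|\beta_\nu|^2\prod_j(1+\nu_j)^{2r}\le1$. Suppose that the errors $y_i-f(t^i)$ are centered and uncorrelated, with variance at most $\sigma^2$. In the situation of Theorem~\ref{thm:main}(ii), the least squares fit $f^*\in V_n$ satisfies
$$\mathbb E\|f-f^*\|_2^2\lessapprox\Big(1+\frac{m^2}N\Big)^{2/5}m^{-2r}+\sigma^2\frac mN.$$
\end{cor}
\begin{proof}
Let $h$ be the component of $f$ orthogonal to $V_n$. Then $\|h\|_2\le n^{-r}$ and $\|h\|_{H^1}\le Cn^{1-r}$, so $|h|_N\lessapprox n^{-r}$ by \eqref{eq:upper}. Fitting reproduces $V_n$ and does not increase $|\cdot|_N$. Hence \eqref{eq:MZ} with $p=2$ bounds the squared bias by the first term.

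The fitted value at $x$ is a linear form $\sum_i\ell_i(x)y_i$ in the responses. By \eqref{eq:MZ} with $p=\infty$, its modulus is $\lessapprox(n/N)^{1/2}(\sum_i|y_i|^2)^{1/2}$ for every vector $y$. Thus $\sum_i|\ell_i(x)|^2\lessapprox n/N$ uniformly in $x$, and the variance is $\lessapprox\sigma^2m/N$.
\end{proof}

\paragraph{Summary.} At the level of exponents, the variables of the design act as follows.
\begin{itemize}
\item The number of outer scenarios: with Halton points, a condition number $\theta=m^a$, $0<a<\frac25$, corresponds to $N=m^{2+o(1)}\theta^{-5/2}$. Already $N=m^{1+\varepsilon}$ points give $\kappa\le m^{2/5}$ for large $m$.
\item The sequence: Sobol points need at least $m^{2-o(1)}\theta^{-2}$ scenarios for the same $\theta$. Their worst-case error exceeds that of Halton points by a power of $N$ whenever $2\le p<4$.
\item The error norm: by Lemma~\ref{lem:lower}, Halton points have the best exponent of all designs for $p\ge10/3$. For $2\le p<10/3$ they miss the exponent $-r+\frac12-\frac1p$, which sparse grids attain.
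\item The number of risk drivers: none of the exponents depends on $s\ge2$, although the constants do.
\end{itemize}
The constants in the upper bounds are ineffective, because those in Theorem~\ref{thm:evertse} are. The comparison of the two sequences is therefore asymptotic and does not decide between them for a given budget. We also leave open whether Theorem~\ref{thm:sobol} is sharp. The method does not transfer directly, since the analogue of Lemma~\ref{lem:gap} over $\mathbb F_2(x)$ is false: if $k$ is a power of two, then $x^{-k}+(1+x)^{-k}=(x+x^2)^{-k}$.

\end{document}
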